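# Neural Gas Has No Bad Local Minima at High Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector quantizers are trained by descent on a non-convex distortion, while the classical theory of their performance concerns global minimizers. Neural gas was proposed in the early 1990s as a remedy for poor local minima. It ranks the $N$ codewords by their distance to each sample and moves the one of rank $k$ with weight $e^{-k/\lambda}$. Does this ranking remove the bad local minima, or only make them harder to find? How large must the range $\lambda$ be?

We prove that it removes them. For a positive $C^1$ density $P$ on a convex body in any dimension $d\ge2$, and any $\varepsilon>0$, there is a constant $K$ such that *every* local minimum of the neural gas energy is within a factor $1+\varepsilon$ of the global minimum whenever $K\le\lambda\le N/K$. In particular, $\lambda$ need not grow with $N$. When $1\ll\lambda\ll N$, we compute the limiting energy of all local minima and show that all of them have codeword density proportional to $P^{d/(d+2)}$. The same statements hold for $k$-means with dropout, which has the same energy.

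## 1 Introduction

Vector quantization is a basic task of unsupervised learning. Given samples from a density $P$ on $\mathbb R^d$, one looks for codewords $w=(w_1,\dots,w_N)$ with small $k$-means distortion
$$F(w)=\int\min_i|x-w_i|^2\,P(x)\,dx .$$
This objective has spurious local minima [QZC22], so the outcome of descent depends on the initialization.

Neural gas [MS91, MBS93] is a standard answer to this difficulty. Let $k_i(x)$ be the number of codewords strictly closer to $x$ than $w_i$. On receiving a sample $x$, the algorithm moves every codeword:
$$w_i\leftarrow w_i+\text{(step size)}\cdot e^{-k_i(x)/\lambda}\,(x-w_i).$$
Put $q=e^{-1/\lambda}$ and $p=1-q$, and let $r_0(x)\le\dots\le r_{N-1}(x)$ be the sorted distances from $x$ to the codewords. The update is stochastic gradient descent on the energy
$$E(w)=\int\sum_{k=0}^{N-1}p\,q^k\,r_k(x)^2\,P(x)\,dx . \tag{1.1}$$

Martinetz, Berkovich and Schulten [MBS93] found in simulations that this rule reaches lower distortion than $k$-means. They also predicted that the codewords settle at a density proportional to $P^{d/(d+2)}$. This prediction, the *magnification law*, is the basis of later work on magnification control [VC06]. Its derivation treats the codewords as a smooth, slowly varying density. It therefore assumes away the holes and clumps that a bad local minimum could contain.

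The rigorous literature leaves the quality of local minima open. Zador's theorem describes global minimizers of $F$ [Zad82, GL00]. Convergence theorems for Lloyd's algorithm [PY14, PCP24] and batch neural gas [CHHV06] produce critical points or local optima, without bounding their energy. More is known in one dimension [Kie83, CGI15], near the planar hexagonal lattice [CGI18], and for an equal-weight variant under a separation assumption on the codewords [MSS21]. We know of no earlier result showing that all local minima of either $E$ or $F$ are asymptotically optimal in a dimension $d\ge2$.

We prove this for $E$ in every dimension $d\ge2$, throughout the regime $1\ll\lambda\ll N$. Nothing is assumed about the configuration beyond first and second order optimality. We first explain the mechanism, then give examples, and then state the general results.

### 1.1 An informal overview

Keep each codeword independently with probability $p$, and call the kept set $S$. The codeword of rank $k$ is the nearest kept one with probability $pq^k$. Hence $E(w)=\mathbb E[F(S)\mathbf 1_{S\neq\emptyset}]$, and neural gas is $k$-means with dropout. Set
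$$\mu=\lambda^{-1}\sum_i\delta_{w_i},\qquad m(x,t)=\mu\{v:|x-v|^2<t\}.$$
Then
$$E=\int P(x)\int_0^\infty\big(e^{-m(x,t)}-e^{-N/\lambda}\big)\,dt\,dx ,$$
which is convex in $\mu$ at fixed total mass.

We use two devices from the mean field analysis of two-layer networks by Mei, Montanari and Nguyen [MMN18]. The first is that a convex functional of the empirical measure can only decrease when the measure is averaged over a symmetry group. The second is to test stability through the Hessian of a single unit. As that work points out, convexity alone does not exclude traps, because units move continuously.

Here the symmetry is local. At small scales $P$ is almost constant, so $E$ is almost translation invariant. Averaging $\mu$ over small translations is the heat flow, and formally this decreases the energy at the rate
$$-\sum_i\Delta_{w_i}E\;\approx\;\iint P\,e^{-m}\,|\nabla_xm|^2\,dx\,dt . \tag{1.2}$$
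At a local minimum the left side is nonpositive. So $m$ should not depend on $x$, and the codewords should be locally uniform.

A locally uniform gas exerts an isotropic pressure. If $D(x)$ is the distortion at $x$, the balance of forces becomes $(1+2/d)\nabla(DP)=D\nabla P$. Its solutions are $D\propto P^{-2/(d+2)}$, which determines the density and the energy.

The main obstacle is that a local minimum has no a priori length scale. A positive fraction of the codewords could sit in a nested cascade of clumps that carries almost no energy. We exclude this with a monotonicity inequality for the function $|x|^2-\operatorname{dist}(x,S)^2$, and then use the balance of forces at every scale.

## 2 Examples

### 2.1 Truncated Gaussian mixtures

Let $P$ be any Gaussian mixture restricted to a ball or a box. The modes may be far apart, so one might expect local minima that give some mode too many codewords. Theorem 1 excludes them. As $\lambda\to\infty$ and $N/\lambda\to\infty$, the fraction of codewords in a ball $B$ converges to $\int_BP^{d/(d+2)}/\int P^{d/(d+2)}$, along every sequence of local minima.

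### 2.2 $k$-means with dropout

Let $\omega_d$ be the volume of the unit ball, let $Z=\int P^{d/(d+2)}$, and let $F_k^*$ be the optimal distortion with $k$ codewords. Zador's theorem and its lower bound [Zad82, GL00] give
$$\lim_{k\to\infty}k^{2/d}F_k^*\ge\frac d{d+2}\,\omega_d^{-2/d}Z^{1+2/d}.$$
The kept set $S$ has $(1+o(1))N/\lambda$ elements with high probability. By Theorem 1, at every local minimum,
$$\mathbb E[F(S)\mid S\ne\emptyset]\le\big(\Gamma(2+2/d)+o(1)\big)\,F^*_{\lceil N/\lambda\rceil}.$$
The factor equals $2$ in the plane and is $1+O(1/d)$ in general.

### 2.3 Two ways to fail

*Stationarity is not enough.* Let $P$ be uniform on $(-1,1)^d$, and minimize $E$ over configurations on the first axis. The proof of Proposition 1, applied to first coordinates, shows that the minimizer has distinct interior points. By reflection symmetry it is a critical point of $E$. Its energy is at least $(1-q^N)(d-1)/3$, which does not tend to zero.

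*The ranking is needed in Theorem 1.* Take $q=0$, so that $E=F$, with $P$ uniform on the unit square. Place the codewords at the centers of a grid of $a\times b$ rectangles with $b=2a$. This is a critical point. Formula (3.1) below gives
$$\Delta_{w_i}E\ge2ab\big(1-(b^2/a^2+a^2/b^2)/6\big)>0,$$
so it is stable in the sense of Section 3. Its distortion is $5/(24N)$, while square grids achieve $(4+o(1))/(24N)$.

## 3 General results

We make the following assumptions.

- **A1.** $\Omega\subset\mathbb R^d$ is open, bounded and convex, and $d\ge2$.
- **A2.** $P$ is a probability density on $\Omega$ that extends to a positive $C^1$ function near $\overline\Omega$.

Let $\mathcal U$ be the set of configurations of $N$ distinct points of $\Omega$. For $w\in\mathcal U$ write
$$z_i=x-w_i,\qquad w_{ij}=|w_i-w_j|,\qquad \varphi_i=q^{k_i},\qquad \Pi_{ij}=\{x\in\Omega:|z_i|=|z_j|\}.$$
Call $w\in\mathcal U$ *stable* if $\nabla E(w)=0$ and $\Delta_{w_i}E(w)\ge0$ for every $i$. This involves only the traces of the diagonal blocks of the Hessian.

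**Proposition 1.** *Assume A1 and A2. Then $E$ is $C^2$ on $\mathcal U$, with*
$$\nabla_{w_i}E=-2p\int P\varphi_iz_i,\qquad 
\Delta_{w_i}E=2p\Big[d\int P\varphi_i-\sum_{j\ne i}\frac p{w_{ij}}\int_{\Pi_{ij}}P\varphi_i|z_i|^2\,dS\Big]. \tag{3.1}$$
*The minimum of $E$ over $(\mathbb R^d)^N$ is attained, and every local minimizer is stable.*

The natural resolution at $x$ is $\ell(x)=r_{\lceil\lambda\rceil-1}(x)$, the distance to the $\lceil\lambda\rceil$-th nearest codeword. It is always $1$-Lipschitz. At a stable configuration it grows sublinearly.

**Proposition 2.** *Assume A1 and A2. There are $\alpha\in(0,1)$ and $C$, depending only on $(\Omega,P)$, such that for $4\le\lambda\le N/2$ every stable configuration satisfies*
$$\ell(y)\le C\,\ell(x)^\alpha\big(\ell(x)+|x-y|\big)^{1-\alpha}\qquad\text{for all }x,y\in\Omega. \tag{3.2}$$

Our main result describes all stable configurations.

**Theorem 1.** *Assume A1 and A2. Along any sequence of stable configurations with $\lambda\to\infty$ and $N/\lambda\to\infty$,*
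$$\Big(\frac N\lambda\Big)^{2/d}E(w)\to\Gamma\Big(1+\frac2d\Big)\,\omega_d^{-2/d}Z^{1+2/d},\qquad 
\frac1N\sum_i\delta_{w_i}\Rightarrow\frac1ZP^{d/(d+2)}\,dx .$$

Global minimizers are stable, so they have the same limit as all other local minimizers. Applying this to a sequence of would-be counterexamples with $K\to\infty$ gives the landscape statement.

**Theorem 2.** *Assume A1 and A2. For every $\varepsilon>0$ there is $K=K(\varepsilon,\Omega,P)$ such that, if $K\le\lambda\le N/K$, then every stable configuration, and in particular every local minimizer, satisfies $E(w)\le(1+\varepsilon)\min E$.*

### 3.1 Convergence: gradient flow

The mean dynamics of neural gas is $\dot w=-\nabla E(w)$, up to a change of time scale. One more assumption ensures that its trajectories converge. It holds in Example 2.1.

- **A3.** $\Omega$ is semialgebraic and $P$ is real analytic near $\overline\Omega$.

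**Theorem 3.** *Assume A1–A3. For Lebesgue almost every $w(0)\in\Omega^N$, the gradient flow converges to a stable configuration. Hence its limit is $(1+\varepsilon)$-optimal whenever $K\le\lambda\le N/K$.*

The initialization need not resemble $P$. For instance, all codewords may start in one arbitrarily small ball.

## 4 Discussion and future directions

We have shown that the insensitivity of neural gas to initialization is a property of its landscape. A range $\lambda$ that is a large constant brings every local minimum close to the global one, however large the codebook.

The result has limitations. The constant $K$ comes from compactness and is not explicit, and we give no convergence time. We treat the population energy on a convex support. Finally, we determine the codewords only at scales containing about $\lambda$ of them. Their finer arrangement matters if $\lambda$ is annealed to zero, and is a crystallization problem. Explicit rates and unbounded densities are natural next steps.

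# Supplementary information

## 5 Notations

Constants $C,c>0$ depend only on $(\Omega,P)$ unless indicated otherwise, and may change from line to line. Balls $B(x,r)$ are open. Integrals in $x$ are over $\Omega$. By convexity, $\Omega\cap B(x,r)$ contains a ball of radius $cr$ whenever $x\in\Omega$ and $r\le\operatorname{diam}\Omega$.

The local distortion $D=\sum_kpq^kr_k^2$ is Lipschitz on $\Omega$, and $E=\int DP$. Almost everywhere,
$$D=\sum_ip\varphi_i|z_i|^2,\qquad\nabla D=2\sum_ip\varphi_iz_i .$$
We have $\varphi_i(x)=\exp(-\mu(B(x,|z_i|)))$. The rank $k_i(x)$ counts the half-spaces $\{|z_j|<|z_i|\}$ that contain $x$. None of them contains $w_i$, so $\varphi_i$ is nonincreasing along rays from $w_i$.

In Sections 6.2–6.6, $w$ is stable and $4\le\lambda\le N/2$. We put $n=\lceil\lambda\rceil$ and $\ell_i=\ell(w_i)$, and note that $1/2\le p\lambda\le1$. The ball $B(x,\ell(x))$ contains fewer than $\lambda$ codewords, and its closure contains at least $\lambda$. It follows that
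$$\varphi_i\ge e^{-1}\text{ on }B(w_i,\ell_i/2),\qquad\sum_ip\,\mathbf 1_{B(w_i,\ell_i/2)}\le1,\qquad D\ge(e^{-1}-e^{-2})\,\ell^2 . \tag{5.1}$$
For the second bound, observe that $|z_i|<\ell_i/2$ implies $|z_i|<\ell(x)$.

Let $x_0\in\Omega$, $R\ge c\,\ell(x_0)$ and $b\ge0$. Integrating the second bound and using $\ell_i\le\ell(x_0)+|w_i-x_0|$ gives
$$\sum_{|w_i-x_0|\le R}p\ell_i^d\le CR^d,\qquad 
\sum_i\frac{p\ell_i^d}{(R+|w_i-x_0|)^b}\le C_b\int\frac{dx}{(R+|x-x_0|)^b}. \tag{5.2}$$
The case $b=0$ shows that $\inf_\Omega\ell\le C(\lambda/N)^{1/d}$.

## 6 General results: Statics

### 6.1 Proof of Proposition 1

The gradient formula follows by dominated convergence. The second derivatives are computed as for $k$-means [Pol82]. Write
$$\varphi_i=\prod_{j\ne i}\big(1-p\mathbf 1\{h_{ij}>0\}\big),\qquad h_{ij}=|z_i|^2-|z_j|^2 .$$
The function $h_{ij}$ is affine in $x$, with gradient of length $2w_{ij}$. For fixed $i$, the hyperplanes $\{h_{ij}=0\}$ are distinct and pass through $\Omega$. Each therefore meets the others, and $\partial\Omega$, in a set of zero surface measure.

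It follows that $\int P\varphi_iz_i$ is $C^1$ on $\mathcal U$: each moving hyperplane contributes a surface integral that is continuous in $w$. Since $\nabla_{w_i}h_{ij}=-2z_i$, the derivative of $\varphi_i$ in $w_i$ is $\sum_jp\varphi_iz_i\,dS|_{\Pi_{ij}}/w_{ij}$. This gives (3.1).

Projecting the codewords onto $\overline\Omega$ does not increase $E$, so the minimum is attained.

Now let $w$ be a local minimizer. Assign distinct ranks $k_i(x)$ by breaking ties in any measurable way. By the rearrangement inequality, the quadratic function $w'\mapsto\sum_ip\int Pq^{k_i}|x-w_i'|^2$ majorizes $E$, with equality at $w$. Hence $\int Pq^{k_i}z_i=0$, which forces $w_i\in\Omega$.

If $w_i=w_j$, we may also exchange $k_i$ and $k_j$ on any measurable set $A$. Then $\int_AP(q^{k_i}-q^{k_j})z_i=0$ for all $A$, which is impossible. So $w\in\mathcal U$, and $w$ is stable. ∎

### 6.2 Some properties of a single cell

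**Lemma 6.1.** *Let $\beta=1/(2d+2)$. There is $c_0\in(0,1/2]$ such that, for every $i$:*

*(a) $\int\varphi_i\,(1+|z_i|/\ell_i)^\beta\le C\ell_i^d$.*

*(b) If $x\in\Omega$ and $|x-w_i|\le\ell(x)$, then $\ell(x)\le C\ell_i$.*

*(c) $B(w_i,c_0\ell_i)\subset\Omega$.*

*(d) $\sum_{j:\,0<w_{ij}\le c_0\ell_i}p/w_{ij}\le C/\ell_i$.*

Part (d) is analogous to the dimension bounds for local minimizers of interaction energies in [BCLR13].

*Proof.* **Part (a).** Let $v_j=\int\varphi_j$. The function $\varphi_j$ jumps by $p\varphi_j$ across $\Pi_{jk}$, and $|z_j|\ge w_{jk}/2$ there. So $\Delta_{w_j}E\ge0$ gives $\int|z_j|\,d|\nabla\varphi_j|\le Cv_j$. The Sobolev embedding of $BV(\Omega)$ yields
$$\big\||z_j|\varphi_j\big\|_{L^{d/(d-1)}(\Omega)}\le Cv_j . \tag{6.1}$$

Let $\bar w=(w_i+w_j)/2$ and $u=(w_i-w_j)/w_{ij}$. The difference $\varphi_i-\varphi_j$ has the sign of $\langle x-\bar w,u\rangle$. Therefore, for every $w\in\mathcal U$,
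$$\frac{\langle\nabla_{w_j}E-\nabla_{w_i}E,u\rangle}{2p}=\int P|\varphi_i-\varphi_j|\,|\langle x-\bar w,u\rangle|-\frac{w_{ij}}2\int P(\varphi_i+\varphi_j). \tag{6.2}$$
At a stable configuration both sides vanish.

Let $J$ index the $n-1$ other codewords nearest to $w_i$, so that $w_{ij}\le\ell_i$ for $j\in J$. For $\rho\ge2\ell_i$ let $A_\rho=\{x\in\Omega:\rho\le|z_i|<2\rho\}$. Split $A_\rho$ according to whether $|\langle x-\bar w,u\rangle|\le\epsilon\rho$. The slab has volume at most $C\epsilon\rho^d$, and on it we use Hölder's inequality and (6.1). Off the slab we use (6.2). Choosing $\epsilon=(\ell_i/\rho)^{d/(d+1)}$,
$$\int_{A_\rho}|\varphi_i-\varphi_j|\le C\Big(\epsilon^{1/d}+\frac{\ell_i}{\epsilon\rho}\Big)(v_i+v_j)\le C\Big(\frac{\ell_i}\rho\Big)^{2\beta}(v_i+v_j).$$

For almost every $x$ the ranks are distinct. At most $\lambda/2$ indices $j\in J$ then have $|k_j-k_i|\le\lambda/4$, and for them $\varphi_j\le e^{1/4}\varphi_i$. The remaining indices number at least $\lambda/4$, and for them $|\varphi_i-\varphi_j|\ge c\max(\varphi_i,\varphi_j)$. Thus $\Phi=\sum_{j\in J}(\varphi_i+\varphi_j)$ satisfies $\Phi\le C\sum_{j\in J}|\varphi_i-\varphi_j|$, and
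$$\int_{A_\rho}\Phi\le C(\ell_i/\rho)^{2\beta}\int\Phi . \tag{6.3}$$

Summing over dyadic $\rho$ shows that at least half of $\int\Phi$ comes from $B(w_i,C\ell_i)$. Hence $\int\Phi\le C|J|\ell_i^d$. Insert this in (6.3), use $\Phi\ge|J|\varphi_i$, and sum with weights $(\rho/\ell_i)^\beta$.

**Part (b).** We may assume $|x-w_i|\ge\ell_i$. The rank $k_i$ is less than $\lambda$ at $x$, and also on a ball $B'\subset\Omega\cap B(w_i,\ell_i/2)$ of radius $c\ell_i$. Since $k_i$ counts half-spaces, $k_i<2\lambda$ on the convex hull of $B'\cup\{x\}$. This hull has volume at least $c\ell_i^{d-1}|x-w_i|$. By (a), $|x-w_i|\le C\ell_i$. Finally, $\ell(x)\le\ell_i+|x-w_i|$.

**Part (c).** Let $\delta=\operatorname{dist}(w_i,\partial\Omega)$. There is a unit vector $u$ with $\langle z_i,u\rangle\le\delta$ on $\Omega$. By (5.1), stationarity and (a),
$$c\ell_i^{d+1}\le\int P\varphi_i|\langle z_i,u\rangle|=2\int P\varphi_i\langle z_i,u\rangle_+\le C\delta\ell_i^d .$$

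**Part (d).** If $w_{ij}\le c_0\ell_i$, then (c) and (5.1) give $\int_{\Pi_{ij}}P\varphi_i|z_i|^2\,dS\ge c\ell_i^{d+1}$. Now use $\Delta_{w_i}E\ge0$ and (a). ∎

### 6.3 Proof of Proposition 2: A monotonicity inequality

Put the origin at a point of $\Omega$. Let $L=1+\sup_\Omega|\nabla\log P|$ and
$$f_i(x)=|x|^2-|z_i|^2=|w_i|^2+2\langle z_i,w_i\rangle .$$

**Lemma 6.2.** *Let $g:\mathbb R\to(0,\infty)$ be Lipschitz and nonincreasing. Set*
$$\mathcal A_i=\big(g(|w_i|^2)-g(f_i)\big)(f_i-|w_i|^2)\ge0,\qquad 
\mathcal B_i=\int_{f_i}^{|x|^2}\big[(d+2+L|x|)\,g(t)+2tg'(t)\big]\,dt .$$
*Then $\sum_ip\int P\varphi_i\mathcal A_i\le\sum_ip\int P\varphi_i\mathcal B_i$.*

*Proof.* The function $\Theta(x)=\sum_kpq^k\int_{|x|^2-r_k(x)^2}^{|x|^2}g(t)\,dt$ is Lipschitz and nonnegative on $\Omega$. Since $2\langle x,w_i\rangle=2f_i-(f_i-|w_i|^2)$, almost everywhere
$$\langle x,\nabla\Theta\rangle=\sum_ip\varphi_i\Big[\int_{f_i}^{|x|^2}(2g+2tg')\,dt+(f_i-|w_i|^2)\,g(f_i)\Big].$$
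The field $x$ points outward on $\partial\Omega$, so
$$0\le\int\operatorname{div}(xP\Theta)\le\int P\big[(d+L|x|)\Theta+\langle x,\nabla\Theta\rangle\big].$$
Stationarity gives $g(|w_i|^2)\int P\varphi_i(f_i-|w_i|^2)=0$ for each $i$. Subtracting these terms proves the claim. ∎

We now prove Proposition 2. Place an arbitrary codeword, say $w_1$, at the origin. Define $s$ and $a_i$ by
$$s^{d+2}=\int\varphi_1|x|^2,\qquad a_i=\max(|w_i|,s).$$
By (5.1), $c\ell_1\le s\le C$. Hence $\ell_i\le\ell_1+|w_i|\le Ca_i$.

**Step 1. The negative part of $f_i$.** We claim that
$$\sum_ip\int\varphi_i(f_i)_-\le Cs^{d+2}. \tag{6.4}$$
Keep each of $w_2,\dots,w_N$ with probability $p$, obtaining a set $S'$. Let $V\subset\Omega$ be the Voronoi cell of the origin in $S'\cup\{0\}$, and let $\rho=\operatorname{dist}(0,S')$. Then $\mathbb E\mathbf 1_V=\varphi_1$ almost everywhere, and
$$\sum_ip\varphi_i(f_i)_-\le\mathbb E\big[\mathbf 1_{S'\ne\emptyset}\mathbf 1_V\,(\operatorname{dist}(x,S')^2-|x|^2)\big]\le\mathbb E\big[\mathbf 1_{S'\ne\emptyset}\mathbf 1_V\,(|x|^2+2\rho^2)\big].$$
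When $S'\neq\emptyset$, the inclusion $V\supset\Omega\cap B(0,\rho/2)$ gives $\rho^2|V|\le C\int_V|x|^2$. This proves (6.4).

**Step 2. A family of weights.** For $\gamma\in[0,1/4]$ and $0\le M\le1/s$, take
$$g(t)=\bar t^{\,\gamma-1-d/2}\,e^{-M\sqrt{\bar t}},\qquad\bar t=\max(t,s^2).$$
Constants in this step do not depend on $\gamma$ or $M$. The integrand of $\mathcal B_i$ is at most $Cg(t)$ for all $t$. For $t>s^2$ it equals $(2\gamma+L|x|-M\sqrt t)\,g(t)$. Dropping the index $i$, we claim that
$$\mathcal B\le\tfrac12\mathcal A+Cg(0)f_-+Cg(a^2)\Big[s^2\mathbf 1_{a\le Cs}+\gamma|z|^2+a^2|x|\mathbf 1_{|x|\ge cMa}\Big]. \tag{6.5}$$

The range $t<0$ contributes at most $Cg(0)f_-$. To treat $t\ge0$, write $\theta(t)=-g'(t)/g(t)$ for $t\ge s^2$, with the right derivative at $s^2$. This function is decreasing and comparable to $1/t+M/\sqrt t$. Direct integration gives
$$\int_t^\infty g\le Cg(t)\min(t,\sqrt t/M)\le Cg(t)/\theta(t).$$
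Also $s^2\le C/\theta(s^2)$, because $Ms\le1$. With $\bar f=\max(f,s^2)$ we obtain $\int_{f_+}^\infty g\le Cg(f)/\theta(\bar f)$. We distinguish two cases, using a constant $H\ge2$.

*Suppose $g(f)>Hg(a^2)$.* Then $a^2=|w|^2>\bar f$ and $\mathcal A\ge g(f)(|w|^2-f)/2$. Moreover $\log H\le\theta(\bar f)(|w|^2-f)$. So the range $t\ge0$ contributes at most $C\mathcal A/\log H$. Fix $H$ so that this is at most $\mathcal A/2$.

*Suppose $g(f)\le Hg(a^2)$.* Then $\bar f\ge a^2/H$. The range $0\le t<s^2$ occurs only if $a^2\le Hs^2$, and contributes at most $Cs^2g(a^2)$. For $t>\bar f$ the integrand is at most $(2\gamma+L|x|\mathbf 1_{|x|\ge cMa})\,g(t)$. The integral of $g$ over this last range is at most $Cg(a^2)\min(|z|^2,a^2)$. This proves (6.5).

Next we bound $\mathcal A_i$ from below when $|w_i|\ge s$. Consider $x\in B(w_i,c_0\ell_i)$ with $\langle z_i,w_i\rangle\ge c_0\ell_ia_i/2$. There $c\ell_ia_i\le f_i-a_i^2\le Ca_i^2$ and $g(f_i)\le g(a_i^2)\,a_i^2/f_i$. Hence $\mathcal A_i\ge cg(a_i^2)\ell_i^2$ on this set, and
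$$\int P\varphi_i\mathcal A_i\ge c\,g(a_i^2)\,\ell_i^{d+2}.$$

By (5.2), $\sum_{a_i\le Cs}p\,g(a_i^2)s^2\ell_i^d\le Cg(0)s^{d+2}\le Cs^{2\gamma}$. This accounts for the codewords with $|w_i|<s$. With Lemma 6.1(a), it also accounts for the first term in the bracket of (6.5). Lemma 6.2, (6.4) and (6.5) now give
$$\sum_ip\,g(a_i^2)\ell_i^{d+2}\le Cs^{2\gamma}+C\sum_ip\,g(a_i^2)\int\varphi_i\Big[\gamma|z_i|^2+a_i^2|x|\mathbf 1_{|x|\ge cMa_i}\Big]. \tag{6.6}$$

**Step 3. Second moments.** Take $\gamma=M=0$. Since $\Omega$ is bounded, $|x|\le C|x|^\beta\le Ca_i^\beta(1+|z_i|/\ell_i)^\beta$. Lemma 6.1(a) and (5.2) turn (6.6) into
$$\sum_ip\,(\ell_i/a_i)^{d+2}\le C+C\sum_ip\ell_i^da_i^{\beta-d}\le C. \tag{6.7}$$

Fix $\delta\in(0,1/100)$. Call an integer $k\ge0$ *bad* if some $y\in\Omega$ with $|y|\le2^ks$ has $\ell(y)>\delta2^ks$. By Lemma 6.1(b), the $n$ codewords nearest to such a $y$ satisfy
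$$\ell_i\ge c\delta2^ks,\qquad c\delta2^ks\le a_i\le C2^ks .$$
Together they contribute at least $c\delta^{d+2}$ to (6.7). Each codeword is used for at most $C\log(1/\delta)$ values of $k$. So there are at most $C_\delta$ bad integers.

Let $x\in\Omega$, and let $k$ not be bad, with $\rho=2^ks\le|x|$. We can place at least $1/(8\delta)$ disjoint closed balls of radius $\delta\rho$, centered on the segment $[0,x]$, inside the shell $\{\rho/2<|y|<\rho\}$. Each lies in $B(x,|x|)$ and contains at least $\lambda$ codewords. Summing over $k$,
$$\varphi_1(x)\le\exp\Big(-\frac{\log_2(|x|/s)-C_\delta}{8\delta}\Big).$$

For a small fixed $\delta$ this gives $\varphi_1(x)\le C(s/|x|)^{d+3}$. Splitting the integral that defines $s$ at radius $ts$, we get $s^{d+2}\le Ct^2s^2\ell_1^d+Cs^{d+2}/t$. A large constant $t$ yields $s\le C\ell_1$. Since $w_1$ was arbitrary,
$$\int\varphi_i|z_i|^2\le C\ell_i^{d+2}\qquad\text{for every }i. \tag{6.8}$$

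**Step 4. Conclusion.** If $M$ is large and $|x|\ge cMa_i$, then $|x|\le2|z_i|$ and $a_i^2|x|\le C|z_i|^2/M^2$. By (6.8), the last term of (6.6) is then at most $C(\gamma+M^{-2})$ times the left side. Fix $\gamma>0$ small and $M$ large so that it can be absorbed.

If $Ms\le1$, we conclude that $\sum_ip\,g(a_i^2)\ell_i^{d+2}\le Cs^{2\gamma}$. Keep only the $n$ codewords nearest to a point $y\in\Omega$. They have $\ell_i\ge c\ell(y)$ and $a_i\le C(s+|y|)$, so
$$\ell(y)^{d+2}\le Cs^{2\gamma}(s+|y|)^{d+2-2\gamma}.$$
If $Ms>1$, this inequality holds trivially because $\ell\le\operatorname{diam}\Omega$.

Since $s$ is comparable to $\ell_1$, we have proved (3.2) for $x=w_1$, with $\alpha=2\gamma/(d+2)$. For general $x$, apply this to the nearest codeword $w_i$, which has $|x-w_i|\le\ell(x)$ and $\ell_i\le2\ell(x)$. ∎

**Corollary 6.3.** *Let $x,y\in\Omega$ and $t\ge1$. If $|x-y|\le t\ell(y)$, then $\ell(x)\ge ct^{-1/\alpha}\ell(y)$. Moreover,*
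$$\mu\big(B(y,t\ell(y))\big)\le Ct^C,\qquad
\varphi_i(x)\le C\exp\Big(-c\Big(\frac{|z_i|}{\min(\ell(x),\ell_i)}\Big)^\alpha\Big). \tag{6.9}$$
*Consequently, for every $b\ge0$,*
$$\sum_ip\varphi_i(x)|z_i|^b\le C_b\,\ell(x)^b. \tag{6.10}$$
*In particular, $D$ is comparable to $\ell^2$.*

*Proof.* The first claim follows from (3.2). Together with (5.2) it gives the bound on $\mu$.

For the bound on $\varphi_i$, put $\tau=|z_i|/\min(\ell(x),\ell_i)$ and assume $\tau\ge1$. By (3.2), $\ell\le C\tau^{-\alpha}|z_i|$ on the segment $[x,w_i]$. Thus $B(x,|z_i|)$ contains $c\tau^\alpha-C$ disjoint closed balls, each of $\mu$-mass at least one. Finally, (6.10) follows from (6.9) by summing over dyadic shells. ∎

### 6.4 Proof of Theorem 1: Local uniformity

This section makes (1.2) rigorous. Define signed measures on $\Omega$ by
$$\sigma_i=\sum_{j\ne i}\frac{p^2}{w_{ij}}\,P\varphi_i\,\langle z_i,z_j\rangle\,dS\big|_{\Pi_{ij}},\qquad\sigma=\sum_i\sigma_i .$$

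**Lemma 6.4.** *For every $i$ and $b\ge0$,*
$$\int(1+|z_i|/\ell_i)^b\,d|\sigma_i|\le C_b\,p\ell_i^d,\qquad\sigma_i(\Omega)\le\frac{Cp\,\ell_i^{d+1}}{\operatorname{dist}(w_i,\partial\Omega)} .$$

*Proof.* On $\Pi_{ij}$ we have $|\langle z_i,z_j\rangle|\le|z_i|^2$ and $|z_i|\ge w_{ij}/2$. By (6.9), the $j$-th term of the first integral is at most $C_bp^2\ell_i^{d+1}w_{ij}^{-1}\exp(-c(w_{ij}/\ell_i)^\alpha)$. Sum over $j$, using Lemma 6.1(d) for $w_{ij}\le c_0\ell_i$ and (6.9) for the rest.

On $\Pi_{ij}$ we also have $\langle z_i,z_j\rangle=|z_i|^2-w_{ij}^2/2$. Let $\mathsf n$ be the outer normal of $\Omega$. The divergence theorem for $P\varphi_iz_i$ reads
$$\int_{\partial\Omega}P\varphi_i\langle z_i,\mathsf n\rangle\,dS=\int\varphi_i\big(d\,P+\langle z_i,\nabla P\rangle\big)-\sum_{j\neq i}\frac{pw_{ij}}2\int_{\Pi_{ij}}P\varphi_i\,dS .$$
Comparing with (3.1),
$$\sigma_i(\Omega)=-\tfrac12\Delta_{w_i}E-p\int\varphi_i\langle z_i,\nabla P\rangle+p\int_{\partial\Omega}P\varphi_i\langle z_i,\mathsf n\rangle\,dS .$$
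The first term is nonpositive, and the second is at most $Cp\ell_i^{d+1}$. In the third, $\langle z_i,\mathsf n\rangle\,dS$ is $|z_i|^d$ times the solid angle at $w_i$, and $\varphi_i|z_i|^d\le C\ell_i^{d+1}/|z_i|$ by (6.9). ∎

Fix a smooth radial $\chi\ge0$ supported in $B(0,c_0/2)$, with integral one and $\chi(0)>0$. Define
$$\chi_x(y)=\ell(x)^{-d}\chi\Big(\frac{y-x}{\ell(x)}\Big),\qquad I(y)=\int\chi_x(y)\,\sigma(dx),\qquad\mu^y(A)=\mu\big(y+\ell(y)A\big).$$
From now on we consider sequences of stable configurations, and suppress the sequence index.

**Lemma 6.5.** *Suppose $\lambda\to\infty$, and let the points $y\in\Omega$ satisfy $\ell(y)/\operatorname{dist}(y,\partial\Omega)\to0$. Then $\liminf I(y)\ge0$. If $I(y)\to0$, then $\mu^y\to\mathrm{Leb}/\omega_d$ vaguely.*

*Proof.* Translate and dilate so that $y=0$ and $\ell(y)=1$. This does not change $I(y)$, and $\mu^y$ becomes $\mu$. The function $\xi(x)=P(x)\chi_x(0)$ is uniformly Lipschitz, is supported in $B(0,1)$, and has $\xi(0)\ge c$.

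It suffices to argue along subsequences. By (6.9), we may assume that $\mu\to\mu_\infty$ vaguely and $\xi\to\xi_\infty$ uniformly. Lemma 6.1(d) and Corollary 6.3 bound $\lambda^{-2}\sum_{i\ne j}w_{ij}^{-1}$ over the pairs in any fixed ball. Truncating the kernel and using $\lambda\to\infty$, we obtain
$$\iint_{B\times B}\frac{\mu_\infty(dv)\,\mu_\infty(dv')}{|v-v'|}<\infty\qquad\text{for every ball }B. \tag{6.11}$$

On $\{v\ne v'\}\times\mathbb R^d$ consider the measure
$$\Lambda=|v-v'|^{-1}\,\mu(dv)\,\mu(dv')\,dS_{v,v'}(x),$$
where $dS_{v,v'}$ is surface measure on the bisector of $v$ and $v'$. Define $\Lambda_\infty$ in the same way from $\mu_\infty$. Then $\Lambda\to\Lambda_\infty$ vaguely, and
$$I(y)=(p\lambda)^2\int\xi(x)\,e^{-m(x,|x-v|^2)}\,\langle x-v,x-v'\rangle\,d\Lambda,\qquad p\lambda\to1. \tag{6.12}$$

**Step 1. The limit is a square.** Let $m_\infty(x,t)=\mu_\infty\{v:|x-v|^2<t\}$. Let $m^\delta$ be its convolution in $t$ with a compactly supported mollifier $\eta_\delta$. Then
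$$\partial_tm^\delta=\int\eta_\delta(t-|x-v|^2)\,\mu_\infty(dv),\qquad\nabla_xm^\delta=-2\int(x-v)\,\eta_\delta(t-|x-v|^2)\,\mu_\infty(dv).$$
Square these expressions and integrate against $\zeta\in C_c(\mathbb R^d\times\mathbb R)$. The function $|x-v|^2-|x-v'|^2$ is affine in $x$, with gradient of length $2|v-v'|$. So for each pair $(v,v')$, the integral in $(x,t)$ is at most $C_\zeta/|v-v'|$ in absolute value, and it converges to an integral over the bisector. By (6.11) and dominated convergence, as $\delta\to0$,
$$\iint\zeta\,(\partial_tm^\delta)^2\to\frac12\int\zeta(x,|x-v|^2)\,d\Lambda_\infty,$$
$$\iint\zeta\,|\nabla_xm^\delta|^2\to2\int\zeta(x,|x-v|^2)\,\langle x-v,x-v'\rangle\,d\Lambda_\infty .$$

Thus $m_\infty\in H^1_{\rm loc}$, and its mollifications converge in that space. Under the map $(v,v',x)\mapsto(x,|x-v|^2)$, the measures $\Lambda_\infty$ and $\langle x-v,x-v'\rangle\Lambda_\infty$ therefore have images
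$$2(\partial_tm_\infty)^2\,dx\,dt\qquad\text{and}\qquad\tfrac12|\nabla_xm_\infty|^2\,dx\,dt . \tag{6.13}$$

**Step 2. Passage to the limit.** For each $x$, only countably many spheres centered at $x$ carry $\mu_\infty$-mass. The first measure in (6.13) is absolutely continuous. Hence, for $\Lambda_\infty$-almost every $(v,v',x)$, the sphere about $x$ through $v$ carries no mass.

At such a point the integrands of (6.12) converge along every converging sequence of arguments. They are also locally uniformly bounded. So (6.12) passes to the limit after multiplication by any continuous cutoff with compact support in $\{v\ne v'\}$.

By (6.9), the integrand is at least $-C\mathbf 1_{|x|\le1}|v-v'|^2e^{-c|v|^\alpha}$. Since $\mu$ has polynomial growth, the integral of this lower bound over $\{|v-v'|\le\epsilon\}\cup\{|v|\ge1/\epsilon\}$ tends to zero with $\epsilon$, uniformly along the sequence. Removing the cutoff and using (6.13),
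$$\liminf I(y)\ge\frac12\iint\xi_\infty\,e^{-m_\infty}\,|\nabla_xm_\infty|^2\,dx\,dt\ge0 .$$

**Step 3. Equality.** If $I(y)\to0$, then $\nabla_xm_\infty=0$ on $B(0,\epsilon)\times\mathbb R$ for some $\epsilon>0$. We use the moment argument of the support theorem in [Hel99]. Let $\nu$ be any first partial derivative of the distribution $\mu_\infty$. Then
$$\big\langle\nu,\;g(|x-\cdot|^2)\,Q\big\rangle=0$$
for $Q=1$, all $|x|<\epsilon$, and all smooth $g$ that vanish for large arguments.

Derivatives of such functions $g$ range over the same class. Differentiating in $x$ therefore extends the identity from a polynomial $Q(v)$ to each $v_kQ(v)$, and so to all polynomials. The compactly supported distribution $g(|\cdot|^2)\nu$ thus has vanishing moments, and is zero.

Hence $\nu=0$, and $\mu_\infty$ is a multiple of Lebesgue measure. The multiple is $1/\omega_d$, because $\mu(B(0,1))\le1\le\mu(\overline{B(0,1)})$. ∎

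### 6.5 Proof of Theorem 1: Balance of forces

We use the following inequality of Serre [Ser18]. Let $A$ be a compactly supported, integrable field of positive semidefinite $d\times d$ matrices with $\operatorname{div}A\in L^1$. Then
$$\int_{\mathbb R^d}(\det A)^{1/(d-1)}\le C_d\,\|\operatorname{div}A\|_{L^1}^{d/(d-1)}. \tag{6.14}$$

**Lemma 6.6.** *Suppose $\lambda\to\infty$, $B(x_0,R)\subset\Omega$ and $\ell(x_0)/R\to0$, where $x_0$ and $R$ may vary along the sequence. Along a subsequence, the sets $(\Omega-x_0)/R$ converge locally to an open convex set $\Omega_\infty$, and there are numbers $\kappa>0$ such that, for almost every $y\in\Omega_\infty$,*
$$\mu^{x_0+Ry}\to\frac{\mathrm{Leb}}{\omega_d},\qquad\frac D{\ell^2}(x_0+Ry)\to\Gamma\Big(1+\frac2d\Big),\qquad\frac{(\ell P^{1/(d+2)})(x_0+Ry)}\kappa\to1 .$$

*Proof.* Change coordinates so that $x_0=0$ and $R=1$, without renormalizing $P$. The estimates of Corollary 6.3 and Lemma 6.4 are invariant under this change, as is (5.2). We still have $c\le P\le C$ and $(1+|x|)|\nabla P|\le C$.

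By Blaschke's selection theorem, the domains converge along a subsequence to a convex set $\Omega_\infty\supset B(0,1)$. Their indicators converge in $L^1_{\rm loc}$, and they eventually contain each compact subset of $\Omega_\infty$. We may also assume that $P\to P_\infty$ in $C^1_{\rm loc}(\Omega_\infty)$. By (3.2),
$$\ell(x)\le C\epsilon\,(1+|x|)^{1-\alpha},\qquad\epsilon=\ell(0)^\alpha\to0. \tag{6.15}$$
Below, $\zeta\ge0$ denotes a fixed function in $C_c^\infty(\Omega_\infty)$, and constants may depend on it.

**Step 1. Almost every point is uniform.** Let $\tilde\zeta(x)=\int\chi_x(y)\zeta(y)\,dy$. Then
$$\int\zeta I=\sum_i\zeta(w_i)\,\sigma_i(\Omega)+\sum_i\int\big(\tilde\zeta-\zeta(w_i)\big)\,d\sigma_i .$$
The first sum is at most $C\epsilon$, by Lemma 6.4 and (5.2). For the second, we claim that, with $b=(d+1)/\alpha$,
$$|\tilde\zeta(x)-\zeta(w_i)|\le C\epsilon\,(1+|w_i|)^{-d-1}(1+|z_i|/\ell_i)^b .$$
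If $w_i$ lies in a large fixed ball, the left side is at most $C(\ell_i+|z_i|)$, and $\ell_i\le C\epsilon$. Otherwise the left side is bounded and vanishes unless $|z_i|\ge|w_i|/2$, in which case $|z_i|/\ell_i\ge c|w_i|^\alpha/\epsilon$. This proves the claim.

By Lemma 6.4 and (5.2), the second sum is $O(\epsilon)$. Thus $\limsup\int\zeta I\le0$. Lemma 6.5, applied to arbitrary sequences of points, shows that $I\ge-o(1)$ uniformly on compact sets. So $I\to0$ in $L^1_{\rm loc}$, and almost everywhere along a subsequence. Lemma 6.5 gives the first limit.

At such a point the $\mu^y$-masses of balls converge locally uniformly, and (6.10) with $b=3$ controls the tails. Therefore
$$\frac{D(y)}{\ell(y)^2}\to\int_{\mathbb R^d}|v|^2e^{-|v|^d}\,\frac{dv}{\omega_d}=\Gamma\Big(1+\frac2d\Big).$$

**Step 2. The stress.** For $t\in(0,1]$ define the positive semidefinite matrix fields
$$T_t(y)=t^{-d-2}\sum_ip\,(y-w_i)^{\otimes2}\,(P\varphi_i\mathbf 1_\Omega)\Big(w_i+\frac{y-w_i}t\Big),\qquad T=DP\,\mathrm{Id}+2\int_0^1T_t\,dt .$$
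Let $V$ be a $C^1$ vector field, and expand $\operatorname{div}(DPV)$. By stationarity, we may replace $V(x)$ in $\int P\varphi_i\langle z_i,V(x)\rangle$ by $V(x)-V(w_i)=\int_0^1\nabla V(w_i+tz_i)z_i\,dt$. The substitution $y=w_i+tz_i$ then gives
$$\int T:\nabla V+\int D\,\langle V,\nabla P\rangle=\int_{\partial\Omega}DP\,\langle V,\mathsf n\rangle\,dS . \tag{6.16}$$
In particular, $\operatorname{div}T=D\nabla P$ in $\Omega$.

**Step 3. Integrability.** We first prove a doubling bound, like those for adjoint solutions of elliptic equations [FS84]. Let $\psi=(1+|x|^2)^{-k}$ with $k$ fixed. Far enough along the sequence, for all $t$,
$$\int\psi\operatorname{tr}T_t=\int P\sum_ip\varphi_i|z_i|^2\,\psi(w_i+tz_i)\,dx\le3\int\psi DP . \tag{6.17}$$
Indeed, the terms with $|z_i|\le c_k(1+|x|)$ have $\psi(w_i+tz_i)\le2\psi(x)$. By (6.10) and (6.15), the other terms sum to at most $C_k\ell^2\big(\ell/(1+|x|)\big)^{2k/\alpha}=o(1)D\psi$.

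Take $V=x\psi$ in (6.16). The boundary term is nonnegative, and $T\succeq DP\,\mathrm{Id}$. Hence
$$2k\int\psi DP\,\frac{|x|^2}{1+|x|^2}\le(d+6+C)\int\psi DP,$$
with $C$ independent of $k$. For a large fixed $k$ this implies $\int\psi DP\le2\int_{B(0,1/2)}DP$.

For the rest of the proof, divide $D$, $T$ and $T_t$ by $\int_{B(0,1/2)}DP$. They are then bounded in $L^1_{\rm loc}$, uniformly in $t$. Apply (6.14) to $A=\zeta T$. Its divergence $T\nabla\zeta+\zeta D\nabla P$ is bounded in $L^1$, and $\det A\ge(\zeta DP)^d$. So $D$ is bounded in $L^{d/(d-1)}_{\rm loc}(\Omega_\infty)$, and is locally uniformly integrable.

**Step 4. The stress is isotropic.** Since $\varphi_i$ is nonincreasing along rays, $|T_t|\le Ct^{-d-2}D$ almost everywhere. The same monotonicity lets (6.10) control the tails of the sum defining $T_t$. At the points of Step 1 we therefore have
$$\frac{T_t(y)}{D(y)}\to\frac{P_\infty(y)}{\Gamma(1+2/d)}\;t^{-d-2}\int_{\mathbb R^d}v^{\otimes2}e^{-|v/t|^d}\,\frac{dv}{\omega_d}=\frac{P_\infty(y)}d\,\mathrm{Id}.$$
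By uniform integrability, $T_t-DP\,\mathrm{Id}/d\to0$ in $L^1_{\rm loc}$ for each $t$. By (6.17) we may integrate in $t$. With $\pi=(1+2/d)DP$, we conclude that
$$X=T-\pi\,\mathrm{Id}\to0\qquad\text{in }L^1_{\rm loc}(\Omega_\infty).$$

**Step 5. Strong convergence.** We argue as in Allard's strong constancy lemma [All86]. We have
$$\nabla(\zeta\pi)=-\operatorname{div}(\zeta X)+G,\qquad G=T\nabla\zeta+\zeta D\nabla P,$$
and $G$ is bounded in $L^1$. Convolving with the gradient of the Newtonian kernel writes $\zeta\pi$ as a sum of two terms.

The first term is a second order Riesz transform of $\zeta X$. This is legitimate because, for each fixed configuration, $|T(y)|$ is bounded by a multiple of $\sum_i|y-w_i|^{1-d}$, so that $\zeta X\in L^r$ for some $r>1$. By the weak $(1,1)$ inequality, this term tends to zero in measure.

The second term is the convolution of $G$ with a locally integrable kernel, and is precompact in $L^1_{\rm loc}$.

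By uniform integrability, a subsequence thus has $D\to D_\infty$ almost everywhere and in $L^1_{\rm loc}(\Omega_\infty)$. The limit satisfies
$$(1+2/d)\,\nabla(D_\infty P_\infty)=D_\infty\nabla P_\infty .$$
So $D_\infty P_\infty^{2/(d+2)}$ is constant. The constant is positive because $\int_{B(0,1/2)}D_\infty P_\infty=1$. Together with the second limit of the lemma, this gives the third. ∎

### 6.6 Proof of Theorem 1: No concentration

Convergence almost everywhere would still allow codewords, or energy, to concentrate on small sets. We exclude this with a stopping time argument of John–Nirenberg type [JN61].

**Lemma 6.7.** *If $\lambda$ and $N/\lambda$ are large enough, there is $\bar\ell>0$ such that $\int\big[(\ell/\bar\ell)^{2d}+(\bar\ell/\ell)^{2d}\big]\le C$.*

*Proof.* Let $h=\log(\ell P^{1/(d+2)})$. Use a bi-Lipschitz map from the unit cube onto $\Omega$ to transport the dyadic cubes and Lebesgue measure. Write $|Q|$ for the transported measure and $s(Q)$ for the side length. Fix $\eta<e^{-4d}/2$. Call $Q$ *large* if $s(Q)\ge K\inf_Q\ell$.

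We can choose $K$ so that, for $\lambda\ge K$, every large cube has a number $c_Q$ with
$$\big|\{x\in Q:|h-c_Q|>\eta\}\big|\le\eta|Q|. \tag{6.18}$$
Otherwise, take counterexamples with $K\to\infty$. Choose balls $B(x_0,R)\subset\Omega$ with $R=c\,s(Q)$ and $Q\subset B(x_0,CR)$. By (3.2), $\ell(x_0)/R\to0$, and Lemma 6.6 gives a contradiction.

Parents of large cubes are large, and sufficiently small cubes are not. The top cube $\Omega$ is large when $N/\lambda$ is large, since $\inf\ell\le C(\lambda/N)^{1/d}$.

Let $Q'$ be a child of a large cube $Q$. By (6.18), $|h-c_Q|\le\eta$ on more than half of $Q'$. If $Q'$ is large, it follows that $|c_{Q'}-c_Q|\le2\eta$. If it is not, then $\ell>s(Q')/K$ on $Q'$. As $\ell$ is Lipschitz, we then have $|h-c_Q|\le C_K$ on $Q'$.

Given a large cube $Q$, select the maximal large subcubes $Q'$ with $|c_{Q'}-c_Q|>1$. They satisfy $|c_{Q'}-c_Q|\le2$. On at least half of each we have $|h-c_Q|>\eta$, so their total measure is at most $2\eta|Q|$. Outside them, $|h-c_Q|\le C_K+1$ almost everywhere. Iterating from $\Omega$ gives
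$$\big|\{|h-c_\Omega|>2j+C_K+1\}\big|\le(2\eta)^j\qquad(j\ge0).$$
Since $2\eta e^{4d}<1$, the integral of $e^{2d|h-c_\Omega|}$ is bounded. Take $\bar\ell=e^{c_\Omega}$. ∎

**Proof of Theorem 1.** It suffices to show that every subsequence has a further subsequence with the stated limits. By (3.2), $\sup_\Omega\ell\le C(\lambda/N)^{\alpha/d}\to0$. So Lemma 6.6 applies with a fixed ball, and gives $\ell/\kappa\to P^{-1/(d+2)}$ almost everywhere in $\Omega$.

By Lemma 6.7 and Fatou's lemma, $\bar\ell/\kappa$ stays bounded above and below. Hence $(\ell/\kappa)^2$ and $(\kappa/\ell)^d$ are uniformly integrable on $\Omega$. Since $D\le C\ell^2$, we obtain
$$\kappa^{-2}E\to\Gamma(1+2/d)\,Z. \tag{6.19}$$

To count the codewords, set $\varrho=\lambda^{-1}\sum_i\chi_{w_i}$. By Lemma 6.1(c), $\varrho$ is supported in $\Omega$ and has integral $N/\lambda$. By (5.1), $\varrho\le C\ell^{-d}$.

Wherever $\mu^y\to\mathrm{Leb}/\omega_d$, the functions $v\mapsto\ell(y+\ell(y)v)/\ell(y)$ tend to one locally uniformly. So $\ell(y)^d\varrho(y)\to1/\omega_d$ at these points. Therefore
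$$\kappa^d\varrho\to\omega_d^{-1}P^{d/(d+2)}\quad\text{in }L^1(\Omega),\qquad\kappa^dN/\lambda\to Z/\omega_d .$$
Eliminating $\kappa$ from (6.19) gives the limit of the energy.

Finally, $(\lambda/N)\varrho\,dx$ is obtained from $N^{-1}\sum_i\delta_{w_i}$ by moving mass a distance at most $\sup\ell\to0$. This gives the limit of the empirical measure. ∎

## 7 General results: Dynamics

### 7.1 Proof of Theorem 3

Fix $N$, $\lambda$ and $w(0)\in\mathcal U$. The complement of $\mathcal U$ in $\Omega^N$ is a null set.

**Step 1. The flow stays in a compact subset of $\mathcal U$.** By (3.1), $w_i$ moves toward the barycenter of $P\varphi_i$. Let $\bar x$ be the mean of $P$. Since $q^N\le\varphi_i\le1$, this barycenter lies in the compact convex set $q^N\bar x+(1-q^N)\overline\Omega\subset\Omega$. So the codewords stay away from $\partial\Omega$.

Also, $|\varphi_i-\varphi_j|\ge pq^N$ almost everywhere. By (6.2),
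$$\frac d{dt}w_{ij}\ge2p\,(c\,pq^N-w_{ij}),$$
so the codewords stay apart.

**Step 2. The flow converges.** Under A3, the $k$-means distortion is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [PCP24]. So is $E$, which is a finite linear combination of such functions. Gradient trajectories of a definable $C^1$ function that remain in a compact subset of its domain have finite length [Kur98]. Hence $w(t)$ converges to a critical point in $\mathcal U$.

**Step 3. The limit is almost always stable.** We use the following result of [LPP+19]. For a $C^1$ self-map of an open set with everywhere invertible Jacobian, the points whose iterates converge to a fixed point having an eigenvalue of modulus greater than one form a null set.

By Proposition 1, the time-one map of the flow is such a map of $\mathcal U$. Its Jacobian at a critical point is $\exp(-\nabla^2E)$. So for almost every $w(0)$ the limit has a positive semidefinite Hessian, and is therefore stable. The bound on its energy follows from Theorem 2. ∎
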